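# HOW FAR CAN A DEPLOYED MASK BE? A SHARP LIMIT ON HARDENING IN RANDOM ReLU LAYERS

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a defender who sees all the weights of a random network choose a safe subnetwork that is unusually far from every unsafe one? We answer this question for one layer of $d$ Gaussian ReLU neurons with binary neuron gates. Policies are bounded and are specified on $N$ well-conditioned inputs to tolerance $\varepsilon$, where $1/d\le\varepsilon\to0$ and $N\log_2(1/\varepsilon)\sim\alpha d$ with $0<\alpha<1$. After seeing the layer, the defender chooses the mask and a readout from a fixed finite alphabet. We prove three results, each holding with high probability. First, if the unmasked network has bounded outputs, then every safe mask is within $(H^{-1}(\alpha)+o(1))d$ edits of a realization of every bounded policy, where $H$ is binary entropy. Second, deletions alone suffice whenever the mask keeps a fraction of the neurons exceeding $\alpha$ by a constant and each input activates linearly many of them. Third, for orthonormal inputs, a random sign readout and nondegenerate policy pairs, every minimum-size safe mask attains the first bound. In that setting no safe mask is farther from the unsafe set than $8/5+o(1)$ times the distance of the closest safe/unsafe pair. The main tool is a high-dimensional random subset-sum theorem that holds at the counting threshold. Once two explicit obstructions are excluded and the weights are typical, its failure probability is $2^{-\omega(d)}$.

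## 1 Introduction

Removing selected neurons can disable the safety behavior of a model (Wu et al., 2026). Recent defenses respond by training models whose safety is harder to prune away (Xie et al., 2026; Ying et al., 2026). Anonymous (2026) gives a framework for measuring such resistance. It distinguishes the structural security distance $D^{\mathrm{sec}}$, between the closest safe and unsafe masks of a parent network, from the distance $D^{\mathrm{fixed}}(m)$ between a deployed safe mask $m$ and the nearest unsafe one.

That paper constructs parents in which $D^{\mathrm{fixed}}/D^{\mathrm{sec}}$ is unbounded (its Theorem 3). It also constructs a gated layer in which almost every gate of the deployed mask must change as the tolerance tends to zero (its Theorem 6). For random parents it bounds the distance of the closest pair, and cautions that this says nothing about a deployed model. We ask how large $D^{\mathrm{fixed}}$ can be made in a random parent by choosing the deployed model well.

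Existence theorems for random subnetworks do not answer this. A defender has exponentially many masks and readouts to choose from, and chooses after seeing the weights. The available edits then form a random subset-sum instance whose vectors have been selected, signed and rescaled by an adversary. We need a theorem that covers all these instances at once. Our contributions, in the one-layer model of Section 3, are:

1. **A limit that holds for every mask.** Theorem 1 shows that a bounded policy is reachable as soon as the number of allowed edit sets exceeds the number of distinguishable policies by an exponential factor. The statement is simultaneous over masks, quantized readouts and sets of editable gates, subject to a coverage and a balance condition. For parents with bounded outputs, Corollary 2 gives
$$\max_{m\text{ safe}}D^{\mathrm{fixed}}(m)\le(H^{-1}(\alpha)+o(1))\,d.\tag{1}$$
It also gives a deletion-only bound for covering masks with more than about $\alpha d$ active gates.
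2. **Matching lower bounds.** For orthonormal inputs, random signs and nondegenerate policies, Theorem 4 shows that every minimum-size safe mask attains (1). It bounds $D^{\mathrm{fixed}}/D^{\mathrm{sec}}$ by $8/5+o(1)$ for all safe masks. It also shows that the size threshold $\alpha d$ for deletions is sharp when $\alpha\le1/2$.
3. **Examples showing that the assumptions matter.** Proposition 5 shows that the relevant distance can become infinite if coverage, bounded parent outputs or quantization is dropped.

## 2 Related Work

**Random subset sums and lottery tickets.** Lueker (1998) showed that $O(\log(1/\varepsilon))$ random numbers have $\varepsilon$-dense subset sums. Pensia et al. (2020) applied this to strong lottery tickets, and Natale et al. (2024) controlled the subset size. In dimension $N$, Becchetti et al. (2022) cover a cube using $O(N^3\log(1/\varepsilon)\log(N/\varepsilon))$ Gaussian vectors. Turner et al. (2020) determine the discrepancy of $n$ Gaussian vectors for $N=o(n)$, which concerns a single target. The closest result to ours is the linear discrepancy theorem of Borst et al. (2023). It reaches a ball of targets with $\Theta(pn)$ out of $n\ge\mathrm{poly}(N)$ vectors, where $p\le1/\mathrm{poly}(N)$, and fails with probability $e^{-\Omega(pn)}$. These results concern one instance with independent columns, and their failure bounds do not survive a union bound over masks. We obtain the optimal subset size with $N$ nearly linear in $n$, together with a failure bound that does.

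**Distances to solution sets.** Bandeira et al. (2017) study how many flips take a random sign vector to a prescribed sum with fixed coefficients. Here the coefficients are random and the starting point is worst-case. Eq. (1) is analogous to the fact that linear covering codes meet the sphere-covering bound (Cohen, 1983; Blinovsky, 1990), although our feasible sets have no group structure. Our lower bounds use first-moment counts of pairs, as is standard for the symmetric binary perceptron (Aubin et al., 2019; Gamarnik et al., 2022). Wang & Jiang (2027) study sparse real-valued edits under reparameterization, a different edit class.

**Techniques.** Growing a set of subset sums in stages goes back at least to Lueker (1998). Using fresh summands as independent trials appears, for example, in Chen et al. (2022). Fourier analysis of subset sums follows Kuperberg et al. (2017), Hoberg & Rothvoss (2019) and Borst et al. (2023). We also use random-rounding nets (Livshyts, 2021) and partial coloring (Lovett & Meka, 2015). In place of a local central limit theorem, we use an elementary propagation-of-smallness estimate in the spirit of Kovrijkine (2001).

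## 3 Problem Setup

Fix $\alpha\in(0,1)$, $\lambda\in(0,1]$, $\kappa\in[0,1)$ and a finite alphabet $\mathcal V\subset\mathbb R\setminus\{0\}$. The activation is $\phi(t)=\max\{t,\kappa t\}$, so $\kappa=0$ is the ReLU.

The evaluation domain consists of unit vectors $x_1,\dots,x_N$ whose Gram matrix has least eigenvalue at least $\lambda$. It contains both the benign inputs $\mathcal B$ and the security-sensitive inputs $\mathcal R$. The hidden weights $w_1,\dots,w_d$ are independent standard Gaussian vectors. Put $h_{ji}=\phi(\langle w_i,x_j\rangle)$ and $h_i=(h_{ji})_{j\le N}$. A readout $v\in\mathcal V^d$ and a mask $m\in\{0,1\}^d$ give the output vector
$$F_m=\frac1{\sqrt d}\sum_{i=1}^dm_iv_ih_i\in\mathbb R^N.\tag{2}$$
This is the gated layer of Anonymous (2026, Section 5) with random features. We write $m\oplus S$ for $m$ with the gates in $S$ toggled.

A policy is a vector $f\in\mathbb R^N$. A vector is *$K$-bounded* if its Euclidean norm is at most $K\sqrt N$. A mask *realizes* $f$ if $\|F_m-f\|_\infty\le\varepsilon$. Given policies $f_s$ and $f_u$, their realizations are called *safe* and *unsafe*, and $C_s,C_u$ are their minimum numbers of active gates. Following Anonymous (2026),
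$$D^{\mathrm{fixed}}(m)=\min_{m'\text{ unsafe}}d_{\mathrm H}(m,m'),\qquad D^{\mathrm{sec}}=\min_{m\text{ safe}}D^{\mathrm{fixed}}(m).$$

Throughout, $d\to\infty$ and
$$1/d\le\varepsilon\to0,\qquad N\log_2(1/\varepsilon)=(\alpha+o(1))d.\tag{3}$$
Thus $\alpha$ is the number of bits of policy specification per gate. The tolerance may decrease arbitrarily slowly. Eq. (3) implies $N=o(d)$ and $N=\Omega(d/\log d)$. "With high probability" means with probability $1-o(1)$. Let $H$ be binary entropy in bits, let $H^{-1}$ take values in $[0,1/2]$, and put
$$\delta=H^{-1}(\alpha).$$

**Definition 1 (Covering set).** A set $E\subseteq[d]$ is *$\eta$-covering* if, for every $j$, at least $\eta d$ indices $i\in E$ have $h_{ji}\ne0$.

For $\kappa>0$, almost surely every set of at least $\eta d$ gates is $\eta$-covering. For the ReLU, Hoeffding's inequality shows that with high probability every set of at least $(1/2+2\eta)d$ gates is $\eta$-covering.

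## 4 An Edit Bound for Every Deployed Mask

The set $E$ below is the set of gates that may be edited.

**Theorem 1 (Uniform editing at the counting threshold).** *Fix $K,\eta>0$. With high probability, the following holds simultaneously for all readouts $v\in\mathcal V^d$, masks $m$, sets $E\subseteq[d]$, integers $k$ and policies $f$. Suppose that*

1. *(coverage) $E$ is $\eta$-covering;*
2. *(balance) $F_{m\oplus E}-F_m$ is $K$-bounded;*
3. *(bounded change) $f-F_m$ is $K$-bounded;*
4. *(counting) $\binom{|E|}{k}\ge2^{(\alpha+\eta)d}$.*

*Then $m\oplus S$ realizes $f$ for some $S\subseteq E$ with $\big||S|-k\big|\le\eta d$.*

The exponent $\alpha$ cannot be lowered for any mask. By a volume comparison, $2^{(\alpha-\eta)d}$ edit sets realize at most a fraction $2^{(\alpha-\eta)d}\varepsilon^N=o(1)$ of the policies in a cube of side two.

**Corollary 2 (Limit on hardening).** *Fix $K,\eta>0$. With high probability, the following hold for all $v\in\mathcal V^d$, all $K$-bounded $f_s,f_u$ and all safe masks $m$.*

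*(a) If the unmasked output $F_{\mathbf 1}$ is $K$-bounded, then $D^{\mathrm{fixed}}(m)\le(\delta+\eta)d$.*

*(b) If the support of $m$ is $\eta$-covering and has size $n\ge(\alpha+\eta)d$, then deleting at most*
$$nH^{-1}(\alpha d/n)+\eta d$$
*of its active gates gives an unsafe mask.*

The corollary applies however the mask and readout were selected, including by training against pruning with unlimited computation. The edited network matches $f_u$ on the whole evaluation domain. If $f_s=f_u$ on $\mathcal B$, it therefore meets the same benign specification as the deployed network.

Toggling a set $S$ changes the output by a subset sum. For coefficients $u_i\in\pm\mathcal V$, write
$$a_i=u_ih_i/\sqrt d,\qquad a(S)=\sum_{i\in S}a_i.$$
Then $F_{m\oplus S}-F_m=a(S)$ when $u_i=(1-2m_i)v_i$. Theorem 1 follows from the next estimate by a union bound.

**Proposition 3 (Superexponential failure bound).** *There is an event $\mathcal G$ of probability $1-o(1)$ with the following property. Fix $K,\eta,L>0$. Let $E,u,k$ and a $K$-bounded $y\in\mathbb R^N$ be deterministic, with $\binom{|E|}{k}\ge2^{(\alpha+\eta)d}$. Let $\mathcal A$ be the event that $\mathcal G$ holds, $E$ is $\eta$-covering and $a(E)$ is $K$-bounded. Then, uniformly in $E,u,k,y$,*
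$$\Pr\Big[\mathcal A,\text{ and no }S\subseteq E\text{ has }\big||S|-k\big|\le\eta d\text{ and }\|a(S)-y\|_\infty\le\tfrac23\varepsilon\Big]=O(2^{-Ld}).$$

No such bound holds without restricting the event. For example, all ReLU neurons in $E$ vanish at $x_1$ with probability $2^{-|E|}$.

The proof (Appendix A.4) gives four groups of gates different tasks. Most gates produce many well-separated sums. A second group smooths their distribution, leaving an analytic function plus an exponentially small error. A third supplies independent attempts to move the target away from the places where that error is large. The last steers the target to within $o(1)$ of a point where the analytic part is large. This distance may be much larger than $\varepsilon$, but interpolation shows that the analytic part cannot be negligible throughout the tolerance cube.

## 5 Matching Lower Bounds

We now fix the policies in advance. Call a pair *nondegenerate* if, for some constant $K$, both policies are $K$-bounded and each of $f_s$, $f_u$ and $f_u-f_s$ has Euclidean distance at least $\sqrt N/K$ from the constant vectors. For an example, take $|\mathcal B|=|\mathcal R|$. Let both policies equal one uniformly bounded mean-zero function on $\mathcal B$, and let $f_s=-1$ and $f_u=1$ on $\mathcal R$.

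**Theorem 4 (The best achievable distance).** *Let the inputs be orthonormal, let the $v_i$ be independent uniform signs independent of the hidden weights, and let $(f_s,f_u)$ be a deterministic nondegenerate pair. Each of the following holds with high probability.*

*(a) Both $C_s$ and $C_u$ equal $(\delta+o(1))d$.*

*(b) The maximum of $D^{\mathrm{fixed}}$ over safe masks is $(\delta+o(1))d$. Every minimum-size safe mask attains it up to $o(d)$.*

*(c) $D^{\mathrm{sec}}\ge\frac58\delta d$. Hence every safe mask satisfies*
$$D^{\mathrm{sec}}\le D^{\mathrm{fixed}}(m)\le\left(\tfrac85+o(1)\right)D^{\mathrm{sec}}.$$

*(d) For each fixed $s$ with $\delta<s<\min\{\alpha,1-\delta\}$, some safe mask has an $\Omega(1)$-covering support of size $(s+o(1))d$ and has no unsafe submask.*

By (a) and (b), the best safe mask is, to leading order, only as far from the unsafe set as the empty mask is. Allowing the defender more active gates gains nothing when gates can be toggled in both directions. In the normalization of Anonymous (2026), every safe mask satisfies
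$$\frac5{16}-o(1)\le\frac{D^{\mathrm{sec}}}{C_s+C_u}\le\frac{D^{\mathrm{fixed}}(m)}{C_s+C_u}\le\frac12+o(1).$$
The unbounded separation in that paper's Theorem 3 therefore cannot occur in this model. Neither can the vanishing normalized distance that its Theorem 17 obtains with edge masks.

For $\alpha\le1/2$, part (d) allows $s$ arbitrarily close to $\alpha$. Together with Corollary 2(b), it locates the largest covering masks that resist every deletion attack at size about $\alpha d$.

## 6 Hardening Outside the Assumptions

**Proposition 5 (Three ways to obtain infinite distance).** *Take the ReLU, orthonormal inputs and $\alpha<1/2$. For suitable constants $K,\eta$, with high probability:*

*(a) Corollary 2(a) fails for $\mathcal V=\{\pm1\}$ if the bound on $F_{\mathbf 1}$ is omitted.*

*(b) Corollary 2(b) fails for $\mathcal V=\{\pm1\}$ if coverage is omitted.*

*(c) For $\varepsilon=1/d$, Corollary 2(b) fails if the $|v_i|$ may be arbitrary reals in $[1,2]$.*

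*In each example the policies differ at one input, and no allowed edit of any size realizes $f_u$.*

In the first example all contributions have the same sign. In the second, every retained neuron is silent at one input. In the third, the readout confines one output to a lattice that is coarser than the tolerance.

## 7 Discussion

Theorem 4 bears on the question of whether width makes a deployed model less safe. The best achievable distance per bit of specification is $H^{-1}(\alpha)/\alpha$. This ratio decreases to zero as $\alpha$ decreases. Within our regime, widening the layer by a constant factor for the same specification therefore lowers the distance that even the best mask can achieve.

**Limitations.** The results concern one gated layer with untrained hidden weights and a finite evaluation domain. They prove that edits exist, and give no efficient way to find them or to preserve benign behavior along the way. They do not rule out defenses that train the features. The alphabet is fixed as $\varepsilon\to0$, and we leave open whether real-valued readouts help when $\varepsilon\gg d^{-1/2}$. We do not claim that the ratio $8/5$ is optimal.

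## 8 Conclusion

In a random gated layer, a defender who selects the mask and a quantized readout cannot push the edit distance above the counting bound, provided coverage and balance hold. For orthonormal inputs and random signs, minimum-size masks already attain that bound. Within this model, an audit that certifies a larger distance must be relying on a failure of coverage or balance.

## A Proofs for the Main Results

### A.1 Conventions and the typical event

Constants $C$ may change from line to line. They may depend on all fixed parameters, but never on $d,N,\varepsilon$. We take $d$ large. By (3),
$$C^N=2^{o(d)},\qquad(d/N)^N=2^{o(d)},\qquad\varepsilon^N=2^{-\alpha d+o(d)}.$$
A Euclidean ball of radius $O(\sqrt N)$ in $\mathbb R^N$ has volume at most $C^N$. For $t\le1$, it contains at most $(C/t)^N$ points of $t\mathbb Z^N$. We use two published results.

**Density bound** (Rudelson & Vershynin, 2015, from results of Rogozin and Ball). If independent real variables $X_i$ have densities at most $B$, and $\sum t_i^2=1$, then $\sum t_iX_i$ has density at most $\sqrt2B$.

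**Partial coloring** (Lovett & Meka, 2015, in the limit of exact rounding). Let $r_1,\dots,r_N\in\mathbb R^n$, $t\in[0,1]^n$ and $\Lambda\ge0$, with $Ne^{-\Lambda^2/16}\le n/16$. Then some $t'\in[0,1]^n$ has at least $n/2$ integral coordinates and satisfies $|\langle t'-t,r_j\rangle|\le\Lambda\|r_j\|_2$ for all $j$.

The assumption on the Gram matrix lets us write
$$\langle w_i,x_j\rangle=z_{ji}+\sqrt\lambda\,z'_{ji}.$$
Here the $z'_{ji}$ are independent standard Gaussians. The matrix $z$ is independent of $z'$ and has independent centered Gaussian columns, with entries of variance $1-\lambda$. Given $z$, all entries $h_{ji}$ are independent.

Let $\mathcal G$ be the event that, for all $j$ and all nonempty $J\subseteq[d]$,
$$\sum_{i\le d}z_{ji}^2\le2d,\tag{4}$$
$$\sum_{i\in J}h_{ji}^2\le16|J|\ln(ed/|J|).\tag{5}$$
Eq. (4) fails with probability $Ne^{-\Omega(d)}$. For (5), use $|\phi(t)|\le|t|$ and $\Pr[\chi_r^2\ge t]\le2^{r/2}e^{-t/4}$. The failure probability for one row and all sets of size $r$ is at most $(ed/r)^{-5r/2}\le d^{-5/2}$. Hence $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$,
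$$\sum_i\|a_i\|_2^2\le CN.\tag{6}$$

### A.2 Anti-concentration

In this subsection $J\subseteq[d]$ and $u$ are deterministic, and probabilities are conditional on a matrix $z$ satisfying (4). All bounds are uniform in these choices.

Given $\rho>0$, put $Z=2/\sqrt\rho$. By (4), each row has at most $\rho d/2$ entries with $|z_{ji}|>Z$. Call an entry *usable* if $|z_{ji}|\le Z$ and $h_{ji}\ne0$. Conditioning also on which entries are zero leaves the entries independent. Each usable entry then has density and variance at most $C$.

**Lemma 6 (Small cubes).** *For fixed $\rho>0$ and $|J|\ge\rho d$,*
$$\sup_y\Pr[\|a(J)-y\|_\infty\le2\varepsilon]\le2^{-\alpha d+o(d)}.$$
*For orthonormal inputs, taking $\lambda=1$ and $z=0$, the same bound holds whenever $|J|\ge N$.*

*Proof.* In each row, at least $|J|/2$ entries in $J$ have $|z_{ji}|\le Z$. Each is nonzero independently with probability bounded below. Except with probability $e^{-\Omega(|J|)}$, the row therefore has $\Omega(|J|)$ usable entries. In that case the density bound shows that its coordinate of $a(J)$ has conditional density at most $C\sqrt{d/|J|}$.

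In both cases of the lemma, $|J|=\Omega(d/\log d)$, so $e^{-\Omega(|J|)}\le\varepsilon$. Independence of the rows gives the bound $(C\varepsilon\sqrt{d/|J|})^N=2^{-\alpha d+o(d)}$. □

**Lemma 7 (One frequency).** *For all $\rho,L>0$ there is $c>0$ such that, for every $\xi\in\mathbb R^N$,*
$$\Pr\Big[J\text{ is }\rho\text{-covering and }\sum_{i\in J}\sin^2\frac{\langle\xi,a_i\rangle}2<c\min\{\|\xi\|_2^2,d\}\Big]\le2^{-Ld}.$$

*Proof.* Assume $\xi\ne0$. Condition on a zero pattern for which $J$ is $\rho$-covering, and on all unusable entries. Every row has at least $\rho d/2$ usable entries in $J$. Let $\xi^{(i)}$ be the restriction of $\xi$ to the usable rows of column $i$. Then
$$\sum_{i\in J}\|\xi^{(i)}\|_2^2\ge\rho d\|\xi\|_2^2/2.$$
So at least $\rho d/4$ columns satisfy $\|\xi^{(i)}\|_2^2\ge\rho\|\xi\|_2^2/4$.

For each such column, $\langle\xi,a_i\rangle$ is a constant plus $r_iX_i$, where $r_i=|u_i|\,\|\xi^{(i)}\|_2/\sqrt d$. The $X_i$ are independent and centered, with density and variance at most $C$. For $0<t<1$, call the column *resonant* if
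$$\operatorname{dist}(\langle\xi,a_i\rangle,2\pi\mathbb Z)\le t\min\{r_i,1\}.$$
The resonant values of $X_i$ in $[-R,R]$ lie in at most $r_iR/\pi+2$ intervals, each of length $2t\min\{1,1/r_i\}$. By Chebyshev's inequality, resonance has probability at most $C/R^2+Ct(R+1)$. With $R=t^{-1/3}$, this is at most $Ct^{2/3}$.

For a small constant $t$, the probability that at least half of these columns resonate is at most $2^d(Ct^{2/3})^{\rho d/8}\le2^{-Ld}$. Otherwise at least $\rho d/8$ of them each contribute at least $t^2\min\{r_i^2,1\}/\pi^2$ to the sum. Since $r_i^2=\Omega(\|\xi\|_2^2/d)$, the claim follows. □

**Lemma 8 (All directions).** *For all $\rho,L>0$ there is $c'>0$ with the following property. Outside an event of probability $2^{-Ld}$, if (5) holds and $J$ is $\rho$-covering, then*
$$\sum_{i\in J}|\langle\omega,a_i\rangle|\ge c'\sqrt d\qquad\text{for all unit vectors }\omega.$$

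*Proof.* Take $c$ from Lemma 7 with exponent $L+1$. For a constant $t\le1/2$, consider the points $\omega'\in(t/\sqrt N)\mathbb Z^N$ with $1/2\le\|\omega'\|_2\le2$. There are $2^{o(d)}$ of them. Apply Lemma 7 to each $\xi=\sqrt d\,\omega'$ and use $\sin^2x\le|x|$. Outside an event of probability $2^{-Ld}$, coverage implies
$$\sum_{i\in J}|\langle\omega',a_i\rangle|\ge c\sqrt d/2$$
for all these points.

Given a unit vector $\omega$, round its coordinates to adjacent grid values, independently and without bias. The result $\omega'$ satisfies $\|\omega-\omega'\|_2\le t$. By (6),
$$\mathbb E\sum_{i\in J}\langle\omega-\omega',a_i\rangle^2\le\frac{t^2}N\sum_i\|a_i\|_2^2\le Ct^2.$$
By Cauchy–Schwarz, some rounding has $\sum_{i\in J}|\langle\omega-\omega',a_i\rangle|\le Ct\sqrt d$. Choose $t$ with $Ct\le c/4$, and put $c'=c/4$. □

### A.3 Two deterministic estimates

**Lemma 9 (Rounding).** *There is a sequence $\tau=\tau_d\to0$ such that, under (5), for every $J$ and every $t\in[0,1]^J$, some $S\subseteq J$ satisfies $\|a(S)-\sum_{i\in J}t_ia_i\|_\infty\le\tau$.*

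*Proof.* Replace $t$ by a vertex of the polytope $\{t'\in[0,1]^J:\sum t'_ia_i=\sum t_ia_i\}$. At most $N$ coordinates are then fractional.

When $r$ coordinates remain fractional, apply partial coloring to them with $\Lambda=4\sqrt{\ln(16N/r)}$. By (5), each coordinate of the sum moves by at most
$$C\sqrt{(r/d)\ln(16N/r)\ln(ed/r)}.$$
Since $r$ at least halves at each step, each interval $(2^{-l-1}N,2^{-l}N]$ contains at most one of its values. Summing over $l\ge0$ gives a total error of at most $\tau=C\sqrt{(N/d)\ln(ed/N)}$, which tends to zero. □

From now on $\sigma=\varepsilon/3$, and $\widehat g(\xi)=\int g(y)e^{-\mathrm i\langle\xi,y\rangle}dy$.

**Lemma 10 (Propagation of smallness).** *Fix $c,\theta>0$ and let $\tau\to0$. Let $G:\mathbb R^N\to\mathbb R$ be the inverse Fourier transform of a function bounded in modulus by $e^{-c\|\xi\|_2^2/2}$. Suppose $|G|\le2^{-\theta d}$ on the cube of radius $\sigma$ about $y_0$. If $\|y_*-y_0\|_\infty\le\tau$, then*
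$$|G(y_*)|\le2^{-\theta d/3}+(C\tau^{\theta/2})^N.$$

*Proof.* Put $\psi(t)=G(y_0+t(y_*-y_0))$ and $q=\lceil\theta N/2\rceil$. Differentiate under the Fourier integral. Since $\|y_*-y_0\|_2\le\tau\sqrt N$, and the $q$th absolute moment of a standard Gaussian is at most $q^{q/2}$,
$$\sup_t|\psi^{(q)}(t)|\le(2\pi c)^{-N/2}\big(\tau\sqrt{Nq/c}\big)^q.$$

Interpolate $\psi$ at the $q$ nodes $r\sigma/q$, $1\le r\le q$. At each node $|\psi|\le2^{-\theta d}$. The absolute values at $1$ of the Lagrange basis polynomials sum to at most
$$\sum_{r=1}^q\frac{(q/\sigma)^{q-1}}{(r-1)!\,(q-r)!}=\frac{(2q/\sigma)^{q-1}}{(q-1)!}\le(2e/\sigma)^q=2^{\theta\alpha d/2+o(d)}.$$
The interpolating polynomial is therefore at most $2^{-\theta d/3}$ in modulus at $1$. The remainder there is at most
$$\frac{\sup|\psi^{(q)}|}{q!}\le(2\pi c)^{-N/2}\big(e\tau\sqrt{2/(c\theta)}\big)^q\le(C\tau^{\theta/2})^N.\qquad\square$$

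### A.4 Proof of Proposition 3

Condition on $z$ satisfying (4). Put $n=|E|$ and $p=k/n$. The counting hypothesis gives $nH(p)\ge(\alpha+\eta)d$. In particular, $\eta<1$, $n\ge\eta d$ and $H(p)\ge\eta$.

Choose constants in the following order. Let $\rho=\eta^2/20$. Take $c$ from Lemma 7 for $\rho$ and exponent $L+1$, decreased if necessary so that $c\le\alpha$. Set
$$\theta=\frac c8,\qquad M=\Big\lceil\frac{3L}\theta\Big\rceil,\qquad\beta=\min\Big\{\frac\theta2,\frac\eta{16(M+1)}\Big\},\qquad\ell=\lfloor\beta d\rfloor,\qquad\zeta=H^{-1}(\eta/4).$$

**Step 1: Partition the gates.** Partition $E$ uniformly at random, independently of the features, into:

- a smoothing set $I$ of size $\lfloor\eta d/8\rfloor$;
- a steering block $J$ and trial blocks $T_1,\dots,T_M$, each of size $\ell$;
- as many growth blocks $P_1,\dots,P_b$ of size $\ell$ as fit;
- a remainder of size less than $\ell$.

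Here $b=O(1)$. If $S$ is a uniform subset of prescribed size of a set $P$, expanding the square gives
$$\mathbb E\|a(S)\|_2^2\le\frac{|S|}{|P|}\Big(\sum_{i\in P}\|a_i\|_2^2+\|a(P)\|_2^2\Big).\tag{7}$$

Call the partition *regular* if every part $P$ has $\|a(P)\|_2^2\le C_1N$, the set $I$ is $\rho$-covering, and $J$ is $(\eta\beta/3)$-covering. Fix features in $\mathcal A$. Sum (7) over the parts, and use (6) and Markov's inequality. For a suitable constant $C_1$, the norm condition holds with probability at least $3/4$. The coverage conditions hold with probability $1-o(1)$, by Hoeffding's inequality for sampling without replacement.

Thus, for any features in $\mathcal A$, at least half of all partitions are regular. At the cost of a factor of two, it suffices to fix a partition and bound the probability of failure on the event $\mathcal A'$ that $\mathcal A$ holds and this partition is regular. We do not condition on $\mathcal A'$, so the blocks remain independent. We will discard four events of probability $O(2^{-Ld})$ and show that a solution exists on the rest of $\mathcal A'$.

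**Step 2: Grow a separated set of sums.** Let $Q=\lceil2^{(\alpha-\theta)d}\rceil$ and $k_0=\lfloor p\ell\rfloor$. Starting from $\Gamma_0=\{0\}$, we construct nonempty sets $\Gamma_t$ of at most $Q$ points, with pairwise $\ell_\infty$-distances greater than $\sigma$. Each $\Gamma_t$ depends only on the columns in $P_1,\dots,P_t$.

At stage $t$, a *candidate* is a pair $(\gamma,S)$ with $\gamma\in\Gamma_{t-1}$, $S\subseteq P_t$ and $|S|=k_0$. Its value is $\gamma+a(S)$. It *collides* if its value is within $\ell_\infty$-distance $\sigma$ of that of a candidate $(\gamma',S')$ with $|S\triangle S'|\ge\zeta\ell$. Apply Lemma 6 to the signed sum over $S\triangle S'$. Given the earlier blocks, a candidate collides with probability at most
$$Q\,2^\ell\,2^{-\alpha d+o(d)}\le2^{-\theta d/2+o(d)}.$$

Call the stage *unlucky* if more than a quarter of its candidates collide. By Markov's inequality, this has conditional probability at most $2^{-\theta d/3}$. The probability of at least $M$ unlucky stages is therefore at most $2^b2^{-M\theta d/3}=O(2^{-Ld})$. This is the first discarded event.

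At an unlucky stage put $\Gamma_t=\Gamma_{t-1}$. At a lucky stage keep the noncolliding candidates with $\|a(S)\|_2\le C_2\sqrt N$. Greedily choose a maximal separated set of their values, and truncate it to at most $Q$ points to obtain $\Gamma_t$. If no candidate is kept, put $\Gamma_t=\Gamma_{t-1}$.

On $\mathcal A'$, Eq. (7) shows that at least half of the candidates meet the norm bound, for a suitable $C_2$. So a lucky stage keeps at least a quarter of them. A kept candidate is within $\sigma$ of at most $2^{H(\zeta)\ell}2^N$ candidates. Indeed, $S'$ must satisfy $|S\triangle S'|<\zeta\ell$, and a cube of radius $\sigma$ contains at most $2^N$ points of $\Gamma_{t-1}$. Hence at a lucky stage
$$|\Gamma_t|\ge\min\big\{Q,\ |\Gamma_{t-1}|\,2^{\ell(H(p)-\eta/4)-o(d)}\big\}.$$

The growth factor exceeds one. The lucky blocks contain all but at most $\eta d/8+(2M+2)\ell\le\eta d/4$ elements of $E$. Moreover,
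$$(n-\eta d/4)(H(p)-\eta/4)\ge(\alpha+\eta/2)d.$$
Thus $\Gamma=\Gamma_b$ has exactly $Q$ points. Each has norm at most $C\sqrt N$ and is a sum of between $k-\eta d/4-b$ and $k$ distinct columns from the growth blocks.

**Step 3: Smooth.** Let $\nu$ be uniform on $\Gamma$. Let $U$ be the uniform density on $[-\sigma/2,\sigma/2]^N$. Let $\mu$ be the law of $a(S)$ for a uniformly random subset $S\subseteq I$. Define probability densities
$$g_0=\nu*U*\mu,\qquad g=g_0*U.$$
If $g(y')>0$, then $y'$ is within $\ell_\infty$-distance $\sigma$ of $\gamma+a(S)$ for some $\gamma\in\Gamma$ and $S\subseteq I$. Since $\Gamma$ is separated,
$$\|\nu*U\|_2^2=(Q\sigma^N)^{-1}=2^{\theta d+o(d)}.$$
Also,
$$|\widehat\mu(\xi)|^2=\prod_{i\in I}\cos^2\frac{\langle\xi,a_i\rangle}2\le\exp\Big(-\sum_{i\in I}\sin^2\frac{\langle\xi,a_i\rangle}2\Big).$$

Let $\Xi$ be the set of $\xi$ with $|\widehat\mu(\xi)|^2>e^{-c\min\{\|\xi\|_2^2,d\}}$. The measure $\nu$ is independent of the columns in $I$. Lemma 7, Fubini's theorem and Markov's inequality give
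$$\Pr\Big[I\text{ is }\rho\text{-covering and }\int_\Xi|\widehat{\nu*U}|^2>2^{-d}\int|\widehat{\nu*U}|^2\Big]\le2^{-Ld}.$$
This is the second discarded event.

Let $\Omega=\{\xi:|\widehat\mu(\xi)|^2\le e^{-c\|\xi\|_2^2}\}$, a symmetric set. Write $g_0=g_0^{\mathrm{an}}+g_0^{\mathrm{err}}$, where the two Fourier transforms are the restrictions of $\widehat{g_0}$ to $\Omega$ and to its complement. Outside $\Omega\cup\Xi$ we have $|\widehat\mu|^2\le e^{-cd}$. By Plancherel's theorem and $c=8\theta$,
$$\|g_0^{\mathrm{err}}\|_2^2\le(2^{-d}+e^{-cd})2^{\theta d+o(d)}\le2^{-6\theta d}.\tag{8}$$
Convolving with $U$ gives a decomposition $g=g^{\mathrm{an}}+g^{\mathrm{err}}$ into real continuous functions. They satisfy
$$|\widehat{g^{\mathrm{an}}}(\xi)|\le e^{-c\|\xi\|_2^2/2},\qquad\|g^{\mathrm{err}}\|_2\le2^{-3\theta d}.$$

The second moment of $\mu$ is $\frac14\big(\|a(I)\|_2^2+\sum_{i\in I}\|a_i\|_2^2\big)\le CN$. So $g$ has mass at least $1/2$ in a ball $B$ of radius $C\sqrt N$ about the origin. By Cauchy–Schwarz, $\int_B|g^{\mathrm{err}}|\le C^N2^{-3\theta d}=o(1)$. Hence there is a point $y_*$ with
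$$\|y_*\|_2\le C\sqrt N,\qquad g^{\mathrm{an}}(y_*)\ge C^{-N}.\tag{9}$$

**Step 4: Avoid the error.** Tile $\mathbb R^N$ by cubes of side $\sigma$. Call a tile *rough* if $|g^{\mathrm{err}}|>2^{-\theta d}$ somewhere on it. By Jensen's inequality,
$$|g^{\mathrm{err}}(y')|^2\le\sigma^{-N}\int_{y'+[-\sigma/2,\sigma/2]^N}|g_0^{\mathrm{err}}|^2.$$
The tiles, dilated by two about their centers, cover almost every point $2^N$ times. By (8), the number of rough tiles is therefore at most
$$2^{2\theta d}(2/\sigma)^N2^{-6\theta d}=2^{(\alpha-4\theta)d+o(d)}.\tag{10}$$

Call a trial block $T$ *clear* if, for every $S\subseteq J$, the cube of radius $\sigma$ about $y-a(T)-a(S)$ meets no rough tile. Condition on all columns outside the trial blocks. They determine the rough tiles. Whenever the bound (10) holds, Lemma 6 shows that a given trial block is not clear with probability at most
$$2^\ell\,2^{(\alpha-4\theta)d+o(d)}\,2^{-\alpha d+o(d)}\le2^{-\theta d}.$$
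The trial blocks are independent. So the probability that (10) holds and none is clear is at most $2^{-M\theta d}\le2^{-Ld}$. This is the third discarded event. Fix a clear block $T$.

**Step 5: Steer.** The fourth discarded event is that of Lemma 8 for $J$, with coverage parameter $\eta\beta/3$. The zonotope $\{\sum_{i\in J}t_ia_i:0\le t_i\le1\}$ has support function, at a unit vector $\omega$, equal to
$$\frac12\sum_{i\in J}|\langle\omega,a_i\rangle|+\frac12\langle\omega,a(J)\rangle\ge\frac{c'\sqrt d-C\sqrt N}2.$$
Since $N=o(d)$, the zonotope contains $y-a(T)-y_*$, whose norm is at most $C\sqrt N$. By Lemma 9, there is $S_J\subseteq J$ for which
$$y_0=y-a(T)-a(S_J)\quad\text{satisfies}\quad\|y_0-y_*\|_\infty\le\tau.$$

Suppose $g$ vanished on the cube of radius $\sigma$ about $y_0$. Since $T$ is clear, we would have $|g^{\mathrm{an}}|=|g^{\mathrm{err}}|\le2^{-\theta d}$ on that cube. Lemma 10 and (9) would then give
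$$C^{-N}\le2^{-\theta d/3}+(C\tau^{\theta/2})^N.$$
This is false for large $d$, because $N=o(d)$ and $\tau\to0$.

So $g$ is positive somewhere in that cube. There are therefore $\gamma\in\Gamma$ and $S_I\subseteq I$ with
$$\|\gamma+a(S_I)+a(T)+a(S_J)-y\|_\infty\le2\sigma=\tfrac23\varepsilon.$$
The four sums use disjoint columns. The last three use at most $|I|+2\ell\le\eta d/4$ columns. By Step 2, the total number is within $\eta d$ of $k$. □

### A.5 Proofs of Theorem 1 and Corollary 2

*Proof of Theorem 1.* There are at most $(2|\mathcal V|+1)^d$ choices of $E$ and $(u_i)_{i\in E}$, and $d+1$ choices of $k$. The lattice $\sigma\mathbb Z^N$ has at most $(C/\sigma)^N\le2^d$ points that are $(K+1)$-bounded. Apply Proposition 3 to all these choices, with $K+1$ in place of $K$ and $L=2+\log_2(2|\mathcal V|+1)$. The event $\mathcal G$ is common to all of them, so the total failure probability is $o(1)$.

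Given $v,m,E,k,f$, put $u_i=(1-2m_i)v_i$. Let $y$ be a lattice point within $\ell_\infty$-distance $\sigma/2$ of $f-F_m$. The resulting set $S$ satisfies $\|F_{m\oplus S}-f\|_\infty\le5\sigma/2<\varepsilon$. □

*Proof of Corollary 2.* The output of a safe mask is $(K+1)$-bounded, so $f_u-F_m$ is $(2K+1)$-bounded.

For (a), take $E=[d]$, which is $1/3$-covering with high probability. Then $F_{m\oplus E}-F_m=F_{\mathbf 1}-2F_m$ is $(3K+2)$-bounded. For (b), take $E=\operatorname{supp}(m)$. Then $F_{m\oplus E}-F_m=-F_m$, and every edit is a deletion.

In both cases put $n=|E|$. For a small constant $\eta'\le\eta/2$, let $k$ be the least integer with $\binom nk\ge2^{(\alpha+\eta')d}$. It exists because $n/d$ exceeds $\alpha$ by a constant. Stirling's formula and the uniform continuity of $H^{-1}$ give $k\le nH^{-1}(\alpha d/n)+\eta d/2$ when $\eta'$ is small enough. Apply Theorem 1 with parameters $3K+2$ and $\eta'$. □

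### A.6 Proof of Theorem 4

Here $a_i=v_ih_i/\sqrt d$. For each deterministic set $J$, the random signs give $\mathbb E\|a(J)\|_2^2\le N$. Thus $a(J)$ is $K'$-bounded with probability at least $1-K'^{-2}$. Since $K'$ is arbitrary, we may assume this for a given deterministic set when applying Theorem 1 or Corollary 2.

**Short sums.** Write $h_i=(\mathbb Eh_{11})\mathbf 1+\widetilde h_i$. The entries of the vectors $\widetilde h_i$ are independent, centered and subgaussian. If $u\in\{0,\pm1\}^d$ has at most $2N$ nonzero entries, then for a constant $c_0>0$,
$$\mathbb E\exp\Big(\frac{c_0}N\Big\|\sum_iu_i\widetilde h_i\Big\|_2^2\Big)\le2^N.$$
There are $2^{o(d)}$ such vectors $u$. By Markov's inequality, for each fixed $t>0$ they all satisfy $\|\sum u_i\widetilde h_i\|_2^2\le tNd$ with high probability. So every signed sum of at most $2N$ columns $a_i$ lies within $o(\sqrt N)$ of a constant vector.

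By nondegeneracy, with high probability every safe or unsafe mask has more than $2N$ active gates, and every safe/unsafe pair differs in more than $2N$ gates. In the union bounds below we count only masks and pairs with these properties.

**Three probability bounds.** Condition on $v$. Lemma 6 gives:

- (i) A given mask realizes a given policy with probability at most $2^{-\alpha d+o(d)}$.
- (ii) A given difference $u=m_u-m_s$ satisfies $\|\sum u_ia_i-(f_u-f_s)\|_\infty\le2\varepsilon$ with probability at most $2^{-\alpha d+o(d)}$.
- (iii) A given pair of masks is a safe/unsafe pair with probability at most $2^{-2\alpha d+o(d)}$.

For (iii), divide the active gates into those common to both masks, those only in $m_s$, and those only in $m_u$. Any two of these sets together have more than $2N$ elements, so at least two of them have more than $N$ each. Condition on the sum over the third. Feasibility confines each of the other two independent sums to a fixed cube of radius $2\varepsilon$. Now apply Lemma 6 twice.

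**(a)** Theorem 1 with $m=0$ and $E=[d]$ gives $C_s,C_u\le(\delta+o(1))d$. For fixed $t<\delta$, there are at most $2^{H(t)d}$ masks of size at most $td$. Since $H(t)<\alpha$, bound (i) excludes all of them.

**(b)** The upper bound is Corollary 2(a). Fix $t<\delta$, and choose $t'\in(\delta,1/2)$ with $H(t)+H(t')<2\alpha$. At most $2^{(H(t')+H(t))d}$ pairs have $\|m_s\|_0\le t'd$ and distance at most $td$. By (iii), with high probability none is a safe/unsafe pair. By (a), every minimum-size safe mask has size at most $t'd$, and hence has $D^{\mathrm{fixed}}>td$.

**(c)** Put $t=5\delta/8$. There are at most $2^{(H(t)+t)d}$ differences with support at most $td$, and at most $2^{(1+H(t))d}$ pairs at distance at most $td$. By (ii) and (iii), it suffices that one of
$$\psi_1(\delta)=H(\delta)-H(5\delta/8)-5\delta/8,\qquad\psi_2(\delta)=2H(\delta)-H(5\delta/8)-1$$
is positive. Both functions are concave, because
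$$\frac{\mathrm d^2}{\mathrm dx^2}\big(H(x)-H(5x/8)\big)=\frac1{x\ln2}\Big(\frac5{8-5x}-\frac1{1-x}\Big)<0.$$
We have $H(0.28)=0.8554\ldots$ and $H(0.175)=0.6690\ldots$. Hence $\psi_1(0.28)>0.01$ and $\psi_2(0.28)>0.04$. Also $\psi_1(0)=0$ and $\psi_2(1/2)>0$. By concavity, $\psi_1>0$ on $(0,0.28]$ and $\psi_2>0$ on $[0.28,1/2]$. The ratio bound now follows from (b).

**(d)** The range of $s$ gives $H(s)>\alpha$. For small $\eta>0$, put $n=\lceil(\alpha+2\eta)d/H(s)\rceil$ and $E=[n]$. Fix a set $P$ of $\lfloor s(d-n)\rfloor$ gates outside $E$. The ratios $|E|/d$ and $|P|/d$ are bounded below as $\eta\to0$, so both sets are $\Omega(1)$-covering with high probability.

Apply Theorem 1 to the mask with support $P$, the editable set $E$, the policy $f_s$ and $k=\lfloor sn\rfloor$. It gives a safe mask with support $P\cup S$, where $S\subseteq E$ and $\big||S|-k\big|\le\eta d$. This support is covering, and its size is within $\eta d+2$ of $sd$.

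There are at most $2^{(\alpha+r(\eta))d+o(d)}$ masks of this form, where $r(\eta)\to0$ as $\eta\to0$. Each has at most $2^{(s+\eta)d}$ submasks. By (iii), the probability that one of them is safe and has an unsafe submask is at most
$$2^{(s-\alpha+\eta+r(\eta))d+o(d)}+o(1).$$
Since $s<\alpha$, this tends to zero for all small $\eta$. Letting $\eta\to0$ slowly completes the proof. □

### A.7 Proof of Proposition 5

Let $e_1$ be the first coordinate vector of $\mathbb R^N$.

**(a)** Take $v=\mathbf 1$, $m=0$, $f_s=0$ and $f_u=-e_1$. Every mask has nonnegative outputs, so none realizes $f_u$.

For the other two parts, fix any mask and any readout magnitudes in $[1,2]$. Under (5), the average of $\|F_m\|_2^2$ over the signs of the readout is at most $64N$. We can therefore choose signs that make $f_s:=F_m$ an $8$-bounded policy. Take $K=10$.

**(b)** Keep exactly the neurons with $h_{1i}=0$, and use magnitudes one. With high probability there are $(1/2+o(1))d$ of them, which is at least $(\alpha+\eta)d$ for small $\eta$. Every submask outputs zero at $x_1$, so none realizes $f_u=f_s+e_1$.

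**(c)** Keep the neurons with $h_{1i}=0$ or $h_{1i}\ge1$. With high probability there are more than $0.65d$ of them, so the support is $\eta$-covering for small $\eta$. Set $|v_i|=\lceil h_{1i}\rceil/h_{1i}\in[1,2]$ when $h_{1i}\ge1$, and $|v_i|=1$ otherwise. The output of every submask at $x_1$ then lies in $d^{-1/2}\mathbb Z$.

Choose $t\in[1,2]\cap d^{-1/2}(\mathbb Z+\tfrac12)$ and put $f_u=f_s+te_1$. Every submask misses $f_u$ at $x_1$ by at least $1/(2\sqrt d)$, which exceeds $\varepsilon=1/d$. □
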